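# Backoff Exponents for Zero-Dispersion Arbitrarily-Varying Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backoff $nC-\log M^\star(n,\epsilon)$ is studied for discrete memoryless arbitrarily-varying channels (AVCs) with cost constraints, deterministic codes, and average error probability $\epsilon<1/2$. It is assumed that the capacity is positive, that the state budget exceeds the least state cost, and that an input achieving the random code capacity is strictly non-symmetrizable. For binary inputs, and more generally when every worst-case channel has a unique and fully supported optimal input, the backoff is either $O(\log n)$ or asymptotic to $\kappa\, n^{\alpha}\,\mathsf Q^{-1}(\epsilon)^{2-2\alpha}$, where $\alpha=1/(2^k+1)$ for an integer $k\ge0$. Each of these exponents occurs with binary inputs. Without the condition on the optimal input, every real $\alpha\in(0,1/2)$ occurs with three inputs. In particular, zero dispersion does not imply a logarithmic backoff.

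## I. Introduction

The arbitrarily-varying channel models a link whose state is chosen by a jammer who knows the code but not the message. Csiszár and Narayan [1] found its capacity under cost constraints, and Kosut and Kliewer [2] studied the backoff from capacity at a fixed probability of error. They observed that the binary symmetric AVC has zero dispersion when its input constraint is inactive, because a fixed number of bit flips does not fluctuate. This suggests a question: when the dispersion of an AVC vanishes, how large is the backoff? For an ordinary discrete memoryless channel (DMC) with $\epsilon<1/2$ it is $O(\log n)$ [3]–[5], and the same is asserted for AVCs in [2, Thm. 4, Cor. 5].

We show that the answer for AVCs is different. A state that is unused at the saddle point may add variance while giving up almost no mutual information. Under the assumptions in the abstract, we prove that the only possible backoff exponents of a binary-input AVC are
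$$\tfrac12,\ \tfrac13,\ \tfrac15,\ \tfrac19,\ \tfrac1{17},\ \dots$$
All of them occur, and we characterize the leading constant. The classification extends to larger alphabets when each worst-case channel has a unique, fully supported optimal input. Without that condition, one family with three inputs and three states realizes every exponent in $(0,1/2)$. Thus the logarithmic remainder in [2, Thm. 4, Cor. 5] is incorrect in general. The single-shot bound of [2] is unaffected, and we use it.

The closest precedent is the exotic DMC of Polyanskiy, Poor and Verdú [4], where for $\epsilon>1/2$ an unused input gives a *gain* of order $n^{1/3}$. Our exponent $1/3$ is its mirror image, with the jammer taking the risk. Polyanskiy [6] showed that the third-order term of a compound channel need not be logarithmic. Our powers of two come from facial reduction [7], which produces them in error bounds for convex quadratic and semidefinite systems [8], [9]. Less regular error bounds are known for the exponential cone [10].

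## II. Preliminaries

### A. Notation

Alphabets are finite, logarithms are natural, and $H$ is the binary entropy function. We fix $\epsilon\in(0,1/2)$ and set $t=\mathsf Q^{-1}(\epsilon)>0$, where $\mathsf Q$ is the standard Gaussian tail function. The letters $c,K$ denote positive constants that may change from line to line. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $cg\le f\le Kg$. The type class of an $n$-type $P$ is $T(P)$.

### B. Problem Description

An AVC consists of a channel $W(y|x,s)$, cost functions $g(x),\ell(s)$, and budgets $\Gamma,\Lambda$. Codewords satisfy $\sum_i g(x_i)\le n\Gamma$, and admissible state sequences satisfy $\sum_i\ell(s_i)\le n\Lambda$. Let $M^\star(n,\epsilon)$ be the largest size of a deterministic code with average error probability at most $\epsilon$ for every admissible state sequence.

Let $\mathcal P$ and $\mathcal Q$ be the polytopes of input and state distributions that meet the budgets in expectation. Each point of either polytope is within $O(1/n)$ of an $n$-type in the same polytope: round down every letter except the cheapest. Given $P,Q$, let $(X,S,Y)\sim P\times Q\times W$, and write $QW$ for the averaged channel. Let $\imath_{P,Q}(x;y)$ and $I(P,Q)$ be the information density and mutual information between $X$ and $Y$. Define
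$$C(Q)=\max_{P\in\mathcal P}I(P,Q),\qquad C=\min_{Q\in\mathcal Q}C(Q)=\max_{P\in\mathcal P}\min_{Q\in\mathcal Q}I(P,Q),$$
and let $\Pi_X,\Pi_S$ be the sets of optimal strategies in this game.

Let $\Lambda_0(P)$ be the infimum of $\sum_{x,s}P(x)U(s|x)\ell(s)$ over kernels $U$ such that $\sum_sU(s|x')W(y|x,s)$ is symmetric in $x,x'$ on the support of $P$. We assume throughout:

**(A)** $C>0$, $\Lambda>\min_s\ell(s)$, and $\Lambda_0(P^\star)>\Lambda$ for some $P^\star\in\Pi_X$.

Then $C$ is the deterministic code capacity [1], and the *backoff* is $\Delta_n=nC-\log M^\star(n,\epsilon)$.

For a function $f(x,y)$, let
$$V_f(P,Q)=\min_{a,b}\ \mathbb E\,[f(X,Y)-a(X)-b(S)]^2.\tag{1}$$
The minimum equals $\mathbb E\tilde f^2$, where $\tilde f=f-\mathbb E[f|X]-\mathbb E[f|S]+\mathbb Ef$. Note that $V_f$ is concave in $Q$, and that $\sqrt{V_f}$ is a seminorm in $f$, bounded by the $L^2$ norm. Write $V(P,Q)$ for the case $f=\imath_{P,Q}$. The dispersion of [2] is
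$$V_+=\min_{P\in\Pi_X}\max_{Q\in\Pi_S}V(P,Q).$$

Finally, let $\mathcal Z$ be the polytope of pairs $z=(P,\Phi)$, where $P\in\mathcal P$ and $\Phi(x|y)$ is a reverse channel. Define
$$\jmath_z(x,y)=\log\frac{\Phi(x|y)}{P(x)},\qquad F(z,Q)=\sum_{x,y}P(x)\,(QW)(y|x)\,\jmath_z(x,y),$$
omitting terms of zero weight. The function $F$, which may equal $-\infty$, is concave and upper semicontinuous in $z$ and linear in $Q$. Its maximum over $\Phi$ is $I(P,Q)$, attained exactly when $\jmath_z=\imath_{P,Q}$ almost surely [11]. Let $\mathcal E$ be the set of pairs $(x,y)$ with $W(y|x,s)>0$ for some $s$.

## III. Finite Blocklength Bounds

The following bounds adapt the coding arguments of [2]. They allow the distributions to vary with $n$, and they remain valid when the variance tends to zero.

**Theorem 1.** *Assume (A).*

*(a) For any $n$-types $Q_n\in\mathcal Q$, with the maximum taken over $n$-types in $\mathcal P$,*
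$$\log M^\star(n,\epsilon)\le\max_P\Big\{nI(P,Q_n)-t\sqrt{nV(P,Q_n)}\Big\}+O(\log n).\tag{2}$$

*(b) Let $z_n=(P_n,\Phi_n)\in\mathcal Z$, where $P_n$ is a fully supported $n$-type, $P_n\to P^\star$, and $\jmath_n=\jmath_{z_n}$ is $O(\log n)$ on $\mathcal E$. Then*
$$\log M^\star(n,\epsilon)\ge\min_{Q\in\mathcal Q}\Big\{nF(z_n,Q)-t\sqrt{nV_{\jmath_n}(P_n,Q)}\Big\}-O(\log n),\tag{3}$$
*provided that the minimum grows linearly in $n$.*

The proof uses a quantile estimate that needs no lower bound on the variance. The use of a combinatorial central limit theorem here follows [12] and [2].

**Lemma 2.** *Let $P,Q$ be $n$-types, and suppose that $|f(X,Y)|\le B$ almost surely, where $B\ge1$. Let one of $X^n\in T(P)$ and $S^n\in T(Q)$ be fixed and the other uniform, and let $Y^n$ be the output. Put $\Sigma=\sum_if(X_i,Y_i)$ and $\gamma=n\mathbb Ef-t\sqrt{nV_f(P,Q)}$. There is $K_1=K_1(\epsilon)$ such that, for $n\ge n_0(\epsilon)$,*
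$$\mathbb P(\Sigma<\gamma-K_1B)\le\epsilon-n^{-1/2},\qquad \mathbb P(\Sigma\le\gamma+K_1B)\ge\epsilon+n^{-1/2}.$$

*Proof:* We use the following result [13, Thm. 1.1]. Let $(\xi_{ij})$ be an $n\times n$ array of independent variables whose means have zero row and column sums, and let $\pi$ be an independent uniform permutation. Then $\sum_i\xi_{i\pi(i)}$ has variance
$$\sigma^2=\frac1n\sum_{i,j}\operatorname{Var}\xi_{ij}+\frac1{n-1}\sum_{i,j}(\mathbb E\xi_{ij})^2,$$
and its Kolmogorov distance from $\mathcal N(0,\sigma^2)$ is at most $K\sum_{i,j}\mathbb E|\xi_{ij}|^3/(n\sigma^3)$, with $K$ absolute.

Fix $x^n\in T(P)$ and $s^n\in T(Q)$, and take $\xi_{ij}=\tilde f(x_i,s_j,Y_{ij})$ with independent $Y_{ij}\sim W(\cdot|x_i,s_j)$. The resulting sum has the law of $\Sigma-n\mathbb Ef$. We have
$$0\le\sigma-\sqrt{nV_f}\le2B,\qquad \sigma\le 2B\sqrt n.$$
Since $|\tilde f|\le4B$, the Kolmogorov distance plus $n^{-1/2}$ is at most $KB/\sigma$.

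If $KB/\sigma\le\epsilon/2$, the claim follows because $\mathsf Q^{-1}$ is Lipschitz on $[\epsilon/2,3\epsilon/2]$. Otherwise $\sigma\le 2KB/\epsilon$, and it follows from Chebyshev's inequality. ∎

*Proof of Thm. 1:* (a) Draw the state sequence uniformly from $T(Q_n)$. The induced channel is at most $(n+1)^{|\mathcal S|}(Q_nW)^n$ pointwise. For every $n$-type $P$ we have $|\imath_{P,Q_n}|=O(\log n)$ almost surely.

Let $\gamma$ be the maximum in (2) plus $K\log n$, with $K$ large. By Lemma 2, for any codeword of type $P$, the event $\sum_i\imath_{P,Q_n}(x_i;Y_i)\le\gamma$ has probability at least $\epsilon+n^{-1/2}$. On this event, $(Q_nW)^n(y^n|x^n)\le e^\gamma(PQ_nW)^n(y^n)$. Sum over the disjoint decoding sets and over types. The probability that this event occurs and decoding is correct is then at most $(n+1)^{|\mathcal X|+|\mathcal S|}e^\gamma/M$. This must be at least $n^{-1/2}$, which proves (2).

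(b) We use the single-shot bound [2, Thm. 1], with its constants rounded up. Consider an AVC with $N$ states, a set $\mathcal A$ of input-output pairs, and a test $Z\in\{0,1\}$ such that
$$Z(x,\bar x,y)\,Z(\bar x,x,y)=0\quad\text{for all }x,\bar x,y.\tag{4}$$
Let $X,\bar X$ be i.i.d. inputs, let $Y$ be the output for input $X$ and state $s$, and let $\mathcal B=\{(X,Y)\in\mathcal A,\ Z(X,\bar X,Y)=0\}$. Then some code of size $M$ has error probability at most
$$\max_s\Big\{\mathbb P((X,Y)\notin\mathcal A)+3M\,\mathbb P(\mathcal B)+3\log(3N)\max_{\bar x}\mathbb P(\mathcal B|\bar X=\bar x)\Big\}+\sqrt{\frac{2\log(3N)}M}.\tag{5}$$

Apply this with input alphabet $T(P_n)$, the uniform input law, and $N\le|\mathcal S|^n$. Let $\gamma$ be the minimum in (3) minus $K\log n$, and let $\mathcal A=\{\sum_i\jmath_n(x_i,y_i)\ge\gamma\}$. Call an admissible $s^n$ a *witness* for $(x^n,\bar x^n,y^n)$ if the joint type $\pi$ of the four sequences satisfies
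$$D(\pi_{X\bar XSY}\,\|\,P_n\times\pi_{\bar XS}\times W)\le\eta.$$
Set $Z=1$ when $(x^n,y^n)\in\mathcal A$ and, in addition, either $(\bar x^n,y^n)\notin\mathcal A$ or a witness exists.

We claim that (4) holds for some $\eta>0$ and all large $n$. Otherwise, along a sequence with $\eta\to0$ and $n\to\infty$, both orderings of some pair have witnesses $s^n,\bar s^n$. Let $\pi$ be a limit point of the joint types of $(x^n,\bar x^n,s^n,\bar s^n,y^n)$. Pinsker's inequality gives two expressions for $\pi_{Y|X\bar X}$, so on the support of $P^\star$,
$$\sum_s\pi_{S|\bar X}(s|\bar x)W(y|x,s)=\sum_s\pi_{\bar S|X}(s|x)W(y|\bar x,s).$$
The average of these two kernels symmetrizes the channel at cost at most $\Lambda$, contradicting (A).

By Lemma 2, the first term in (5) is at most $\epsilon-n^{-1/2}$. The event $\mathcal B$ implies $(\bar X^n,Y^n)\in\mathcal A$, so Markov's inequality gives
$$\mathbb P(\mathcal B)\le e^{-\gamma}/P_n^n(T(P_n))\le(n+1)^{|\mathcal X|}e^{-\gamma}.$$
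The event $\mathcal B$ also implies that the true state sequence is not a witness. By the method of types, this has probability at most $(n+1)^Ke^{-n\eta}$ for each $\bar x^n$. With $M=\lfloor e^\gamma(n+1)^{-|\mathcal X|-1}\rfloor$, the last three terms of (5) total $O(1/n)$. This proves (3). ∎

*Remark 1.* The proof of (a) can be averaged over a random code. Hence the expansions below also hold with unlimited shared randomness.

## IV. Backoff Exponents

Our classification uses the following condition.

**(U)** For every $Q\in\Pi_S$, the maximizer of $I(\cdot,Q)$ over $\mathcal P$ is unique and has full support.

This maximizer is necessarily $P^\star$. By Lemma 6 below, there is $z^\star=(P^\star,\Phi^\star)$ such that $F(z^\star,Q)\ge C$ for all $Q\in\mathcal Q$, and $\jmath^\star=\jmath_{z^\star}$ is finite on $\mathcal E$. Fix any such $z^\star$, and for $\lambda\ge0$ define
$$v(Q)=V_{\jmath^\star}(P^\star,Q),\qquad \psi(\lambda)=\max_{Q\in\mathcal Q}\{\lambda v(Q)-C(Q)+C\}.\tag{6}$$
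The function $\psi$ is nonnegative and nondecreasing. It measures how cheaply the jammer can trade capacity for variance. For $Q\in\Pi_S$ we have $F(z^\star,Q)=I(P^\star,Q)$, so $v(Q)=V(P^\star,Q)$. Hence $V_+=\max_{\Pi_S}v$.

**Theorem 3.** *Under (A) and (U), exactly one of the following holds.*

*(i) $\psi$ vanishes near $0$, and $\Delta_n=O(\log n)$ for every $\epsilon\in(0,1/2)$.*

*(ii) There are an integer $k\ge0$ and $c_0>0$ such that $\psi(\lambda)\sim c_0\lambda^{2^k}$ as $\lambda\downarrow0$. For every $\epsilon\in(0,1/2)$,*
$$\Delta_n\sim\kappa\,n^\alpha\,\mathsf Q^{-1}(\epsilon)^{2-2\alpha},\tag{7}$$
*where*
$$\alpha=\frac1{2^k+1},\qquad\kappa=(1+2^{-k})\,(2^kc_0)^\alpha\,4^{\alpha-1}.$$

*Case (ii) holds with $k=0$ if and only if $V_+>0$, and then $\kappa=\sqrt{V_+}$.*

If the input is binary, then $C>0$ forces the two rows of $QW$ to differ. Thus $I(\cdot,Q)$ is strictly concave and vanishes at point masses, so (U) holds. Together with Example 2 below, this gives the following.

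**Corollary 4.** *For a binary-input AVC satisfying (A) and $\epsilon\in(0,1/2)$, either $\Delta_n=O(\log n)$ or $\Delta_n\asymp n^{1/(2^k+1)}$ for an integer $k\ge0$. Every $k$ occurs.*

One more input letter is enough to destroy this rigidity.

**Theorem 5.** *For every real $\alpha\in(0,1/2)$, there is an AVC with three inputs, three states and four outputs that satisfies (A), has a unique saddle point with $V_+=0$, and obeys (7) for some $\kappa>0$ and all $\epsilon\in(0,1/2)$.*

Two examples illustrate Thm. 3. Neither has an input constraint. We write $\bar\ell=\sum_sQ(s)\ell(s)$.

**Example 1 (Bit flips and stuck bits).** The input and output are binary. The jammer may pass a bit at cost $0$, flip it at cost $1$, or set it to zero at cost $1/2$. Let $0<\Lambda<1/4$, and put $L=\log\frac{1-\Lambda}\Lambda$ and $D=1-2\Lambda$.

If the third state has probability $q$, the crossover probabilities are $\bar\ell\mp q/2$. Take $P^\star$ uniform and $\jmath^\star=\log(2(1-\Lambda))-L\,\mathbf 1(x\ne y)$. Then
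$$I(P^\star,Q)\ge F(z^\star,Q)\ge\log2-H(\Lambda),$$
with equality throughout only when $\bar\ell=\Lambda$ and $q=0$. So the saddle point is unique and is that of the binary symmetric AVC, and $V_+=0$.

A symmetrizing kernel must have $U(\text{flip}|1)=U(\text{pass}|0)=u$ for some $u$. Its cost is at least $u/2+(1-u)/4\ge1/4$, so (A) holds.

Here $v(Q)=q(1-q)L^2/4$. Near the saddle point $C(Q)$ decreases with $\bar\ell$ at fixed $q$, so we may take $\bar\ell=\Lambda$ in (6). For $P(1)=1/2+p$, up to cubic terms,
$$I(P,Q)-C=-2(Dp-q/2)^2-Lpq+\frac{q^2}{8\Lambda(1-\Lambda)}.$$
Maximizing over $p$ gives $C(Q)-C\sim\chi q^2/8$, where
$$\chi=\frac{D^2}{\Lambda(1-\Lambda)}+\Big(\frac LD-2\Big)^2.$$
Therefore $\psi(\lambda)\sim L^4\lambda^2/(8\chi)$, and
$$\Delta_n\sim\frac38\left(\frac{L^4\,\mathsf Q^{-1}(\epsilon)^4\,n}{\chi}\right)^{1/3}.$$

This channel meets the hypotheses of [2, Thm. 4, Cor. 5], which would give $\Delta_n=O(\log n)$. The last step of the achievability proof there requires $\sqrt V$ to be Lipschitz near the optimum. Here it grows like $\sqrt q$.

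**Example 2 (A chain of length $k$).** Fix $k\ge1$ and $\Lambda=1/2$. The input is a bit $x$. The output is a level in $\{\ast,1,\dots,k\}$ together with a bit. In the table, $B$ is a fresh fair bit, and "or" denotes a fair choice made by the channel.

| State | Output | Cost |
|---|---|---|
| $0$ | $(\ast,x)$ | $0$ |
| $1$ | $(1,B)$ | $1$ |
| $i\in\{2,\dots,k\}$ | $(i-1,x)$ or $(i,B)$ | $1$ |
| $k+1$ | $(k,x)$ or $(\ast,x)$ | $1/2$ |

The output bit equals $x$ with probability at least $1/2$, with equality only in state $1$. A symmetrizing kernel must therefore always use state $1$, so $\Lambda_0(P^\star)=1$ for uniform $P^\star$.

Level $\ast$ has probability $1-\bar\ell$ and is noiseless. Given level $i$, the channel is binary symmetric, with bias of order $Q(i+1)/(Q(i)+Q(i+1))$. Hence the uniform input is optimal, $C=\frac12\log2$, and
$$C(Q)-C\asymp\Big(\frac12-\bar\ell\Big)+\sum_{i=1}^k\frac{Q(i+1)^2}{Q(i)+Q(i+1)}.$$
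We may take $\jmath^\star=\log2$ on the possible pairs at level $\ast$, and $\jmath^\star=0$ at the other levels. Then $v(Q)=\frac14Q(k+1)\log^22$.

If $C(Q)-C\le\delta$, then $Q(i+1)=O(\delta+\sqrt{\delta Q(i)})$, and by induction $Q(i+1)=O(\delta^{1-2^{-i}})$. Conversely, set $Q(i+1)=\delta^{1-2^{-i}}$ for $1\le i\le k$, and choose $Q(0),Q(1)$ so that $\bar\ell=1/2$. This gives $C(Q)-C=O(\delta)$. It follows that $\psi(\lambda)\asymp\lambda^{2^k}$, and so $\Delta_n\asymp n^{1/(2^k+1)}$. The remaining value $k=0$ in Corollary 4 is attained by an ordinary binary symmetric channel.

The proof of Thm. 3 rests on three lemmas, all under (A) and (U). The first expresses $\psi$ from the code designer's side.

**Lemma 6.** *Let $u:\mathcal Q\to[0,\infty)$ be continuous and concave, and define $\psi_u$ by (6) with $u$ in place of $v$. Then*
$$\psi_u(\lambda)=\min_{z\in\mathcal Z}\,\sup_{Q\in\mathcal Q}\{\lambda u(Q)-F(z,Q)+C\}.\tag{8}$$
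*If $z_\lambda=(P_\lambda,\Phi_\lambda)$ attains the minimum, then as $\lambda\downarrow0$ we have $P_\lambda\to P^\star$, and $\jmath_{z_\lambda}$ stays bounded on $\mathcal E$. The case $u=0$ provides $z^\star$.*

*Proof:* Restrict $z$ to the convex set on which $F(z,Q)$ is finite for all $Q\in\mathcal Q$. The supremum of $F(\cdot,Q)$ over this set is still $C(Q)$, since $\Phi$ can be mixed with a small amount of the uniform distribution. The expression in braces is convex in $z$, and it is concave and continuous in $Q$ on a compact set. The minimax theorem [14] gives (8), and semicontinuity shows that the minimum is attained.

We have $F(z_\lambda,Q)\ge C-\psi_u(\lambda)=C-O(\lambda)$ for all $Q$. Taking $Q\in\Pi_S$ and using (U) gives $P_\lambda\to P^\star$. Thus $\jmath_{z_\lambda}\le-\log P_\lambda(x)$ is bounded above. By (A), $\mathcal Q$ contains a fully supported $Q$. For that $Q$, the same inequality bounds $\jmath_{z_\lambda}$ below on $\mathcal E$. ∎

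The second lemma is a form of strong concavity. Write
$$\|d\|_Q^2=\sum_{x,y}P^\star(x)(QW)(y|x)\,d(x,y)^2.$$

**Lemma 7.** *Fix $\theta\in(0,1)$. Let $z=(P,\Phi)\in\mathcal Z$ with $\frac12\le P/P^\star\le2$, and put $d=\jmath_z-\jmath^\star$ and $z^\theta=(1-\theta)z+\theta z^\star$. Let $Q\in\mathcal Q$ and $B\ge1$ be such that $|d|\le B$ wherever $QW>0$. Then $|\jmath_{z^\theta}-\jmath^\star|\le|d|$ on those pairs, and*
$$F(z^\theta,Q)\ge(1-\theta)F(z,Q)+\theta C+\frac{c_\theta}B\|d\|_Q^2,$$
*where $c_\theta>0$ depends only on $\theta$.*

*Proof:* Let $P^\theta$ be the input law of $z^\theta$, and put $\omega=(1-\theta)P(x)/P^\theta(x)$. This number lies in a compact subset of $(0,1)$ determined by $\theta$. We have $\jmath_{z^\theta}-\jmath^\star=\log(1-\omega+\omega e^d)$, which gives the first claim. Moreover,
$$P^\theta\jmath_{z^\theta}-(1-\theta)P\jmath_z-\theta P^\star\jmath^\star=P^\theta\big[\log(1-\omega+\omega e^d)-\omega d\big].$$
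The bracket is convex in $d$. At $d=0$ its value and slope are zero, and its second derivative is $\omega(1-\omega)$. It is therefore at least $c\,d^2/(1+|d|)$. Sum against $QW$ and use $F(z^\star,Q)\ge C$. ∎

The third lemma produces the powers of two. Its proof finds $k$ from $z^\star$ by a finite sequence of linear programs.

**Lemma 8.** *If $V_+>0$, then $\psi(\lambda)\sim V_+\lambda$. If $V_+=0$, then either $\psi$ vanishes near $0$, or $\psi(\lambda)\sim c_0\lambda^{2^k}$ for some $k\ge1$ and $c_0>0$.*

*Proof:* Maximizers in (6) satisfy $C(Q)-C=O(\lambda)$, so they approach $\Pi_S$. Hence $\psi(\lambda)/\lambda\to V_+$. Assume from now on that $V_+=0$.

*Step 1: Linearizing the variance.* Choose $Q^\star\in\Pi_S$ with maximal support, and let $a$ attain (1) for $\jmath^\star$ at $(P^\star,Q^\star)$. Under $P^\star$, put
$$r=\jmath^\star-a(X)-\mathbb E[\jmath^\star-a(X)|S],\qquad v_s=\mathbb E[r^2|S=s],\qquad\bar v(Q)=\sum_sQ(s)v_s.$$
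Then $\bar v=0$ on $\Pi_S$, and $v(Q)=\bar v(Q)-\operatorname{Var}\mathbb E[r|X]$. Since $r$ vanishes almost surely in states with $v_s=0$, we have $\mathbb E[r|X]=O(\bar v(Q))$. Thus $\bar v-K\bar v^2\le v\le\bar v$.

Let $\bar\psi=\psi_{\bar v}$. Its maximizers also approach $\Pi_S$. Therefore $\bar\psi(\lambda)=o(\lambda)$, and for small $\lambda$,
$$\bar\psi(\lambda/2)\le\psi(\lambda)\le\bar\psi(\lambda).\tag{9}$$

*Step 2: A quadratic model.* Let $Q_i$ be the vertices of $\mathcal Q$. For $w=(z-z^\star,\lambda)$, put
$$f_i(w)=\lambda\bar v(Q_i)-F(z,Q_i)+C.$$
By (8), $\bar\psi(\lambda)=\min_z\max_if_i(w)$. We have $f_i(0)\le0$ for all $i$. Let $\mathcal I=\{i:f_i(0)=0\}$.

Put $R(x,y)=e^{-\jmath^\star(x,y)}\Phi(x|y)$ for $(x,y)\in\mathcal E$. For $i\in\mathcal I$,
$$f_i(w)=A_i(w)+\sum_{x,y}(Q_iW)(y|x)\Big[P\log\frac PR-P+R\Big]$$
for a linear form $A_i$. The bracket lies between $(P-R)^2/(2\max\{P,R\})$ and $(P-R)^2/R$.

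Let $L_iw$ be the vector of differences $P(x)-R(x,y)$ over the pairs with $(Q_iW)(y|x)>0$. These differences vanish at $z^\star$, so $L_i$ is linear. We obtain
$$A_i(w)+c|L_iw|^2\le f_i(w)\le A_i(w)+K|L_iw|^2.\tag{10}$$
The lower bound holds for all $z\in\mathcal Z$. The upper bound holds near $z^\star$, because $P^\star$ has full support.

*Step 3: Lower bound on $\bar\psi$.* Let $\mathcal T$ be the tangent cone of $\mathcal Z$ at $z^\star$. Starting from $\mathcal I_0=\emptyset$, define
$$\begin{aligned}\mathcal K_m&=\{w\in\mathcal T\times[0,\infty):\ A_i(w)\le0\ \text{for } i\in\mathcal I,\ \ L_iw=0\ \text{for } i\in\mathcal I_m\},\\ \mathcal I_{m+1}&=\{i\in\mathcal I:\ A_i=0\text{ on }\mathcal K_m\}.\end{aligned}$$
The sets $\mathcal I_m$ increase and the polyhedral cones $\mathcal K_m$ decrease. Let $k$ be the least $m$ such that the coordinate $\lambda$ vanishes on $\mathcal K_m$, with $k=\infty$ if there is none.

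Hoffman's bound [15] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. Let $z$ attain $\delta=\bar\psi(\lambda)\le1$, and let $w=(z-z^\star,\lambda)$. We claim that
$$\operatorname{dist}(w,\mathcal K_m)=O(\delta^{2^{-m}}).$$
For $m=0$ this follows from $A_i(w)\le\delta$. If it holds for $m$, then for $i\in\mathcal I_{m+1}$, (10) gives
$$c|L_iw|^2\le\delta-A_i(w)=O(\delta^{2^{-m}}),$$
and Hoffman's bound gives the claim for $m+1$.

If $k<\infty$, we conclude that $\lambda=O(\delta^{2^{-k}})$, that is, $\bar\psi(\lambda)\ge c\lambda^{2^k}$. Since $\bar\psi(\lambda)=o(\lambda)$, we must have $k\ge1$.

*Step 4: Upper bound on $\bar\psi$.* For $m<k$, choose $w_m$ in the relative interior of $\mathcal K_m$. Its $\lambda$ coordinate is positive, and $A_i(w_m)<0$ for $i\in\mathcal I\setminus\mathcal I_{m+1}$. Every sufficiently small $w\in\mathcal K_0$ corresponds to a point of $\mathcal Z$ and has $f_i(w)<0$ for $i\notin\mathcal I$.

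If $k=\infty$, choose $m$ with $\mathcal I_{m+1}=\mathcal I_m$. By (10), $f_i(\tau w_m)\le0$ for all $i$ and all small $\tau>0$. Thus $\bar\psi$, and hence $\psi$, vanishes near $0$.

If $k<\infty$, let
$$w=\sum_{m<k}\tau_mw_m,\qquad\tau_{k-1}=\tau,\qquad\tau_{m-1}=N\tau_m^2.$$
Here $N$ is a large constant, and $\tau$ is small enough that $\tau_0\le\dots\le\tau_{k-1}$. For $i\in\mathcal I_{m+1}$, the map $L_i$ annihilates $w_{m+1},\dots,w_{k-1}$. So $|L_iw|\le K\tau_m$, with $K$ independent of $N$. Now (10) gives
$$f_i(w)\le\begin{cases}K\tau_0^2,&i\in\mathcal I_1,\\ -c\tau_{m-1}+K\tau_m^2,&i\in\mathcal I_{m+1}\setminus\mathcal I_m,\ \ 1\le m<k,\\ -c\tau+K\tau^2,&i\in\mathcal I\setminus\mathcal I_k.\end{cases}$$
The last two lines are negative for large $N$ and small $\tau$. The $\lambda$ coordinate of $w$ is at least $c\tau$, and $\tau_0^2=O(\tau^{2^k})$. Since $\bar\psi$ is nondecreasing, $\bar\psi(\lambda)=O(\lambda^{2^k})$.

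*Step 5: Existence of the constant.* For finite $k$, Steps 3 and 4 and (9) give $\psi(\lambda)\asymp\lambda^{2^k}$. The ratio $\psi(\lambda)/\lambda^{2^k}$ is defined by a first-order formula in the ordered real field with exponentiation. That structure is o-minimal [16], so every such function is monotone on some interval $(0,\lambda_0)$ [17, Ch. 3]. The ratio therefore has a positive finite limit. ∎

*Proof of Thm. 3:* Lemma 8 gives the alternatives for $\psi$. Define
$$G_n(t)=\max_{Q\in\mathcal Q}\Big\{t\sqrt{nv(Q)}-n(C(Q)-C)\Big\}=\inf_{\lambda>0}\Big\{n\psi(\lambda)+\frac{t^2}{4\lambda}\Big\}.\tag{11}$$
The equality follows from $t\sqrt{nv}=\inf_\lambda\{n\lambda v+t^2/(4\lambda)\}$ and the minimax theorem. In case (ii), the infimum is attained asymptotically at
$$\lambda_n=\left(\frac{t^2}{4\cdot2^kc_0n}\right)^{\alpha},$$
and $G_n(t)\sim\kappa n^\alpha t^{2-2\alpha}$. In case (i), set $\lambda_n=1/\log n$.

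We use two consequences of (1), both uniform in $f$ and $Q$:
$$V_f(P,Q)=(1+o(1))V_f(P^\star,Q)\ \text{ as }P\to P^\star,\qquad \Big|\sqrt{V_f(P^\star,Q)}-\sqrt{v(Q)}\Big|\le\|f-\jmath^\star\|_Q.\tag{12}$$

*Achievability.* Fix $\theta\in(0,1)$. Let $z$ attain (8) for $u=v$ and $\lambda=\lambda_n$, and define $d$ and $z^\theta$ as in Lemma 7. By Lemma 6, $d$ stays bounded and $P^\theta\to P^\star$. For large $n$ and all $Q\in\mathcal Q$, Lemma 7 and (12) give
$$\begin{aligned}F(z^\theta,Q)&\ge C-\psi(\lambda_n)+(1-\theta)\lambda_nv(Q)+c\|d\|_Q^2,\\ V_{\jmath_{z^\theta}}(P^\theta,Q)&\le(1+\theta)v(Q)+K\|d\|_Q^2,\end{aligned}$$
with constants depending on $\theta$. Put $\mu=\lambda_n(1-\theta)/(1+\theta)$. Since $\mu K\le c$ for large $n$,
$$F(z^\theta,Q)-\mu V_{\jmath_{z^\theta}}(P^\theta,Q)\ge C-\psi(\lambda_n).$$
Rounding $P^\theta$ to a type changes the left side by $O(1/n)$. Apply Thm. 1(b) together with $t\sqrt{nV}\le n\mu V+t^2/(4\mu)$ to obtain
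$$\Delta_n\le n\psi(\lambda_n)+\frac{1+\theta}{1-\theta}\cdot\frac{t^2}{4\lambda_n}+O(\log n).$$
In case (i) this is $O(\log n)$. In case (ii), letting $\theta\downarrow0$ gives $\limsup\Delta_n/G_n(t)\le1$.

*Converse.* Rounding $Q$ to a type changes $nC(Q)$ by $O(\log n)$ and $\sqrt{nv(Q)}$ by $O(1)$. Applying Thm. 1(a) to a rounded element of $\Pi_S$ gives $\Delta_n\ge-O(\log n)$, which settles case (i).

In case (ii), write $G_n=G_n(t)$. A maximizer $Q$ in (11) satisfies
$$n(C(Q)-C)\le t\sqrt{nv(Q)}\le G_n(2t)-G_n(t)=O(G_n).$$
Round it to a type $Q_n$. Let $P_n$ attain the maximum in (2), and put $e_n=n(C(Q_n)-I(P_n,Q_n))\ge0$. Then
$$\Delta_n\ge e_n+t\sqrt{nV(P_n,Q_n)}-n(C(Q_n)-C)-O(\log n).\tag{13}$$
Whenever $e_n\ge t\sqrt{nv(Q_n)}$, this is at least $G_n-O(\log n)$.

Along the remaining $n$ we have $e_n=O(G_n)=o(n)$. Limit points of $Q_n$ lie in $\Pi_S$, so (U) forces $P_n\to P^\star$. Let $z$ consist of $P_n$ and the posterior under $(P_n,Q_n)$, so that $d=\imath_{P_n,Q_n}-\jmath^\star$. Apply Lemma 7 with $\theta=1/2$ and $B=O(\log n)$. Since $F(z^{1/2},Q_n)\le C(Q_n)$,
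$$n\|d\|_{Q_n}^2\le K\log n\,\big[e_n+n(C(Q_n)-C)\big]=O(G_n\log n).$$
By (12), $\sqrt{nV(P_n,Q_n)}\ge\sqrt{nv(Q_n)}-o(G_n)$. Thus (13) gives $\Delta_n\ge(1-o(1))G_n$. ∎

*Proof of Thm. 5:* Choose $\rho\in(0,1)$ with $\alpha=(1-\rho)/(2-\rho)$. Let $\mathcal X=\mathcal S=\{0,1,2\}$, $\mathcal Y=\{0,1,2,\mathsf e\}$ and $\Lambda=1/2$, with no input constraint. The states act as follows.

- State $0$ costs $0$ and outputs $\min\{x,1\}$.
- State $1$ costs $1$ and outputs the erasure $\mathsf e$.
- State $2$ costs $1/2$ and erases with probability $1/2$. Otherwise it passes inputs $0$ and $1$ unchanged, and it maps input $2$ to $2$ with probability $\rho$ and to $0$ with probability $1-\rho$.

*The saddle point.* Write $p=P(2)$, $q=Q(2)$ and $r=q/(2(1-\bar\ell))$. Every input is erased with probability $\bar\ell$. Given no erasure, input $2$ becomes $1$, $2$, $0$ with probabilities $1-r$, $\rho r$, $(1-\rho)r$. Hence $I(P,Q)=(1-\bar\ell)J(P,r)$, where
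$$J(P,r)=\log2+H(\rho pr)-\rho pr\log2-p\,[H(r)+rH(\rho)]-\xi.$$
Here $\xi=(1-\rho pr)(\log2-H(\pi))\ge0$, and $\pi=\mathbb P(Y=0\mid Y\in\{0,1\})$. As $r\downarrow0$, uniformly in $P$, we have $\pi=P(0)+O(pr)$ and
$$J(P,r)=\log2+\rho pr\Big[\log\frac{e\,p_r}p+O(r)\Big]-\xi,\qquad p_r=\frac1{2e}\Big(\frac{(1-\rho)r}e\Big)^{(1-\rho)/\rho}.\tag{14}$$
Consequently
$$\max_PJ(P,r)-\log2\sim\rho\,r\,p_r,\tag{15}$$
and this is attained asymptotically at $P=(\frac12,\frac12-p_r,p_r)$.

The input $P^\star=(\frac12,\frac12,0)$ gives $I(P^\star,Q)=(1-\bar\ell)\log2$. Thus $C=\frac12\log2$, with worst state law $(\frac12,\frac12,0)$. By (15) and the convexity of $\Pi_S$, no other state law is optimal. By (14), any fixed $p>0$ gives $J<\log2$ for small $r>0$, so $\Pi_X=\{P^\star\}$.

At the saddle point the information density is a function of $S$, so $V_+=0$. Inputs $0$ and $1$ share only the output $\mathsf e$, so $\Lambda_0(P^\star)=1$ and (A) holds.

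Define $q_n$ and $T_n$ by
$$T_n=nq_np_{q_n}=\tfrac12t\sqrt{nq_n}\,\log2.$$
Then $q_n\asymp n^{2\alpha-1}$, and $T_n$ is a constant depending only on $\rho$ times $n^\alpha t^{2-2\alpha}$. Let $Q_n'=(\frac{1-q_n}2,\frac{1-q_n}2,q_n)$, for which $\bar\ell=1/2$ and $r=q_n$. We show that $\Delta_n\sim(1-\rho/2)T_n$.

*Converse.* Round $Q_n'$ to a type $Q_n$. By (15), for all $P$,
$$nI(P,Q_n)\le nC+(\rho/2+o(1))T_n.$$
In (2) it suffices to consider $P$ with $nI(P,Q_n)\ge nC-T_n$. For these $P$, (14) forces $\xi\to0$. It also forces $p\to0$, since a value of $p$ bounded away from zero would lose at least $c\,nq_n\asymp T_n^2$. Thus $P\to P^\star$.

It follows that $\imath_{P,Q_n}(x;x)\to\log2$ for $x=0,1$, while $\imath_{P,Q_n}(x;\mathsf e)=0$. Therefore
$$V(P,Q_n)\ge\mathbb E\operatorname{Var}(\imath_{P,Q_n}|X,S)\ge(1-o(1))\tfrac14q_n\log^22.$$
Thm. 1(a) now gives $\Delta_n\ge(1-\rho/2-o(1))T_n$.

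*Achievability.* Round $(\frac12,\frac12-p_{q_n},p_{q_n})$ to a type $P_n$, and let $p=P_n(2)$. Then $p\sim p_{q_n}$ and $1/n=o(pq_n)$. Let $z_n$ consist of $P_n$ and the posterior under $(P_n,Q_n')$. On $\mathcal E$, write $\jmath_n=\mathbf 1(y\ne\mathsf e)\log2+d$. Then $d(x,\mathsf e)=0$, and
$$d(0,0),\,d(1,1)=O(pq_n),\qquad d(2,1)=O(q_n),$$
$$d(2,2)=\log\frac1{2p},\qquad d(2,0)=\log((1-\rho)q_n)+o(1).$$
In particular, $\jmath_n=O(\log n)$ on $\mathcal E$. For any $Q\in\mathcal Q$,
$$F(z_n,Q)=(1-\bar\ell)\,\mathbb E[\jmath_n|S=0]+\frac{pq}2\big[\rho\,d(2,2)+(1-\rho)\,d(2,0)-d(2,1)\big].$$
The conditional expectation tends to $\log2$. The bracket tends to $1$, by the definition of $p_r$.

Write $q=uq_n$, and compare $Q$ with $Q_n'$, at which $F(z_n,Q_n')=I(P_n,Q_n')$. Using $\bar\ell\le1/2$ and (14),
$$nF(z_n,Q)\ge nC+T_n\Big[\frac\rho2+o(1)+\Big(\frac12+o(1)\Big)(u-1)\Big].$$
Moreover, $\mathbb Ed^2=O(pq_n^2+pq\log^2n)=o(q_n+q)$. The seminorm property gives $\sqrt{V_{\jmath_n}}\le\frac12\sqrt q\,\log2+\sqrt{\mathbb Ed^2}$, so
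$$t\sqrt{nV_{\jmath_n}(P_n,Q)}\le T_n\big[(1+o(1))\sqrt u+o(1)\big].$$
All the $o(1)$ terms are uniform in $Q$. Since $\min_{u\ge0}(u/2-\sqrt u)=-1/2$, Thm. 1(b) gives $\Delta_n\le(1-\rho/2+o(1))T_n$. ∎

## References

[1] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[2] O. Kosut and J. Kliewer, "Finite blocklength and dispersion bounds for the arbitrarily-varying channel," arXiv:1801.03594, 2018. Statement numbers refer to the arXiv version.

[3] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," in *Trans. Third Prague Conf. Inf. Theory*, 1962.

[4] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] M. Tomamichel and V. Y. F. Tan, "A tight upper bound for the third-order asymptotics for most discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

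[6] Y. Polyanskiy, "On dispersion of compound DMCs," in *Proc. Allerton Conf.*, 2013.

[7] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *J. Math. Anal. Appl.*, vol. 83, 1981.

[8] T. Wang and J.-S. Pang, "Global error bounds for convex quadratic inequality systems," *Optimization*, vol. 31, 1994.

[9] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, 2000.

[10] S. B. Lindstrom, B. F. Lourenço, and T. K. Pong, "Error bounds, facial residual functions and applications to the exponential cone," *Math. Program.*, vol. 200, 2023.

[11] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[12] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Second-order rate region of constant-composition codes for the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

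[13] L. H. Y. Chen and X. Fang, "On the error bound in a combinatorial central limit theorem," *Bernoulli*, vol. 21, 2015.

[14] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, 1953.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[16] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[17] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.
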